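\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Comp}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\begin{document}

\title[The resolvent of the Gaussian Hankel pencil]{The Limit Law for the Resolvent of the Complex Gaussian Hankel Pencil}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $n\times n$ Hankel pencil $zU_0-U_1$ of complex Gaussian white noise is studied. Off the unit circle the fixed entries of its resolvent, multiplied by $\sqrt n$, are shown to converge jointly in distribution. The limit is random. Up to one constant factor it is an explicit series, built from two Gaussian power series, a log-correlated Gaussian field and fair signs. For this noise, this answers a question of Pagacz and Wojtylak. As an application, the critical amplitude for recovering a fixed damped oscillation from the spectrum is shown to be of order $\sqrt n$, and the limit law of the error above that amplitude is found.
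\end{abstract}

\maketitle

\section*{Introduction}

\subsection*{Motivation}
The nodes $w_j$ of a sum of $n$ damped oscillations $s_k=\sum_jc_jw_j^k$ are the eigenvalues of the pencil
$$
zU_0-U_1,\qquad U_0=[s_{i+j}]_{i,j=0}^{n-1},\quad U_1=[s_{i+j+1}]_{i,j=0}^{n-1}.
$$They are also the poles of a Pad\'e approximant of the Z-transform of $(s_k)$. Bessis and Perotti \cite{BP} based a detection method for noisy signals on this fact.

A signal with few components is a low-rank perturbation of the pencil of the noise. Pagacz and Wojtylak \cite{PW} showed how the effect of such a perturbation can be read off from a limit law for the resolvent. At the end of their Section 4 they asked whether the white noise pencil has such a law, and what it is. The usual tools do not apply, since the pencil is non-Hermitian and contains only $2n$ independent variables. We answer the question when the $s_k$ are independent standard \emph{complex Gaussian} variables. This is assumed throughout.

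\subsection*{The results}
Let $\D$ be the unit disc and $\T$ its boundary. With $v(a)=(1,a,\dots,a^{n-1})^\top$, the entries of the resolvent are the coefficients of
$$
G_n(z;a,b)=v(a)^\top(zU_0-U_1)^{-1}v(b).
$$
For independent standard complex Gaussians $g_k$ put
$$
F(z)=\sum_{k\ge0}g_kz^k,\qquad \chi(z)=\sum_{k\ge1}\frac{g_k}{\sqrt k}z^k .
$$

\begin{definition}\label{limit}
Take two copies $F_+,F_-$ of $F$ and one copy of $\chi$, all independent, and let
$$
\mathbf Y(z)=F_+(z)e^{\chi(z)}\quad(|z|<1),\qquad
\mathbf Y(z)=z^{-1}\,\overline{F_-(1/\bar z)e^{\chi(1/\bar z)}}\quad(|z|>1).
$$
Mark each zero $\lambda$ of $\mathbf Y$ with an independent fair sign $\epsilon_\lambda$. Let $\mathbf Z$ be the meromorphic function in $\D$ with
$$
\log|\mathbf Z(a)|=\sum_{\lambda\in\D}\epsilon_\lambda\log\left|\frac{1-\bar\lambda a}{a-\lambda}\right|
$$
and with an independent uniform phase. Let $\mathbf q$ be a holomorphic square root of $\mathbf Y/\mathbf Z$ in $\D$. Finally, put
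$$
\mathbf G(z;a,b)=\mathbf q(a)\mathbf q(b)\sum_{\epsilon_\lambda=1}\frac1{\mathbf Y'(\lambda)(\lambda-a)(\lambda-b)(\lambda-z)} .
$$
\end{definition}

The main result, {\bf Theorem \ref{thres}}, reads as follows.

{\it There is a constant $\kappa\in(0,\infty)$ such that $\kappa\sqrt n\,G_n\to\mathbf G$ in distribution, as meromorphic functions of $z\in\Comp\setminus\T$ and $a,b\in\D$.}

After the preliminaries in {\bf Section \ref{sP}}, we show in {\bf Section \ref{sC}} that a smooth change of the colour of the noise only multiplies the relevant determinants by explicit factors. We may therefore choose the colour at random. The zeros of a certain function $Y$, half of which are the eigenvalues, then form conditionally an orthogonal polynomial ensemble, up to a small error. Its weight is unknown, but its density is almost the largest possible. {\bf Section \ref{sE}} shows that this alone determines the limit, and {\bf Section \ref{sZ}} applies it to the pencil.

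{\bf Section \ref{sM}} contains the limit theorems for the spectrum and the resolvent. In {\bf Section \ref{sS}} we add a signal. For a single oscillation $cw^k$, with $w\in\D$ fixed and $|c|/\sqrt n\to\infty$, the error of the nearest eigenvalue is asymptotically
$$
\kappa\sqrt n\,c^{-1}(1-|w|^2)^2\,\xi ,
$$
where $\xi$ is uniform on the Riemann sphere. If $|c|=O(\sqrt n)$, no eigenvalue converges to $w$.

\subsection*{Relation to existing results}
The limit laws in \cite{PW} are deterministic and come from Wigner and sample covariance matrices. The Hankel pencil has no law of that type: by Theorem \ref{thspec}, every nonempty open set contains an eigenvalue with probability bounded away from zero.

The earlier work on this pencil known to us concerns the density of the eigenvalues. Bessis and Perotti \cite{BP} observed their universal clustering at $\T$, and Barone \cite{Bar} studied their mean density for Gaussian noise. Dostoglou and Valettas \cite{DV} proved clustering results for Pad\'e approximants of random power series. The global law of symmetric Hankel matrices is due to Bryc, Dembo and Jiang \cite{BDJ}.

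Several ingredients are borrowed. The zeros of $F$ were described by Peres and Vir\'ag \cite{PV}, and Krishnapur \cite{Kri} obtained $F$ from truncated unitary matrices. The field $\chi$ is the one attached to Haar unitary matrices \cite{DS}. Changing variables in a Vandermonde integral, and tilting by a linear statistic, follow Johansson \cite{Joh}. Orthogonal polynomial ensembles appear as conditional measures in \cite{Buf}. Lemma \ref{palm} was suggested by Jacobi inversion on hyperelliptic curves \cite{Mum}, and the last step of Theorem \ref{thres} by Frostman's theorem on inner functions.

\subsection*{The outcome}
For complex Gaussian white noise the paper provides:
\begin{itemize}
\item the limit law for the upper left corner of the resolvent, jointly with the spectrum off $\T$;
\item the resulting perturbation theory for finitely many fixed damped oscillations.
\end{itemize}
We have no closed formula for $\kappa$. Real or non-Gaussian noise, and points $z\in\T$, are not treated.

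\section{Preliminaries}\label{sP}

\subsection{Linear algebra}
Let $\cP_N$ be the space of polynomials of degree less than $N$. The variable on $\T$ is $x$, and $\int_\T$ denotes the mean. For a distribution $\nu$ on $\T$ let
$$
H_N(\nu)=[\nu(x^{i+j})]_{i,j=0}^{N-1},\qquad \tau_N=\det H_N,\qquad h_N=\tau_{N+1}/\tau_N .
$$
Let $Q_N=Q_N[\nu]$ be the monic polynomial of degree $N$ with $\nu(Q_N\cP_N)=0$, and let $R_N(z)=\nu(Q_N(x)/(z-x))$. We use the classical identities
\begin{equation}\label{QR}
Q_N(z)=\frac{\tau_N((z-x)\nu)}{\tau_N(\nu)},\qquad R_N(z)=\frac{\tau_{N+1}(\nu/(z-x))}{\tau_N(\nu)},
\end{equation}
\begin{equation}\label{wron}
Q_NR_{N-1}-Q_{N-1}R_N=h_{N-1}.
\end{equation}
For $N=n$ we drop the index and put
$$
Y(z)=Q(z)R(z)=\nu\Big(\frac{Q(x)^2}{z-x}\Big),\qquad Y^\#(z)=z^{-1}\overline{Y(1/\bar z)},\qquad \zeta=R/Q .
$$
Note that $Y^\#(0)=\bar h_n$. Zeros of $Q$ get the mark $\epsilon=1$ and zeros of $R$ the mark $\epsilon=-1$.

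Suppose that $s_k=\nu(x^k)$ and that $Q$ has simple zeros $\lambda$. They are the eigenvalues of the pencil, and $s_k=\sum c_\lambda\lambda^k$ for $0\le k<2n$, with $c_\lambda=-R(\lambda)/Q'(\lambda)$. Inverting the resulting Vandermonde factorisation by Lagrange interpolation gives
\begin{equation}\label{spectral}
G_n(z;a,b)=Q(a)Q(b)\sum_{Q(\lambda)=0}\frac1{Y'(\lambda)(\lambda-a)(\lambda-b)(\lambda-z)} .
\end{equation}

\subsection{Probability theory}
Extend $(s_k)$ to $k\in\mathbb Z$ and define the white noise $W$ on $\T$ by $W(x^k)=s_k$. Unless another distribution is named, $\nu=W$. The law of $W$ is invariant under rotations and under multiplication by unimodular functions. It is also invariant under the \emph{reflection} $s_k\mapsto\bar s_{2n-1-k}$. This replaces $Q$ and $Y$ by constant multiples of $Q^*(z)=z^n\overline{Q(1/\bar z)}$ and $Y^\#$, and replaces $\zeta(0)$ by $-\bar h_n$.

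We write $\norm\cdot_p$ for $L^p$ norms of random variables and $c,C$ for positive constants. A quantity is \emph{negligible} if it is $O(\log^{-A}n)$ for every $A$.

Let $K(z,w)=(1-z\bar w)^{-2}$ be the kernel of the Bergman space $A^2$, with area normalised so that $\D$ has measure one. By \cite{PV}, the zeros of $F$ form the determinantal process with kernel $K$. Their squared moduli have the law of $\{\upsilon_j^{1/j}\}_{j\ge1}$, with independent $\upsilon_j$ uniform on $[0,1]$. For any determinantal process with a projection kernel $P$, and real $f$,
\begin{equation}\label{dpp}
\Var\sum f\le\int f^2P(z,z),\qquad \log\Ex e^{\sum f-\Ex\sum f}\le\int(e^f-1-f)P(z,z).
\end{equation}
Put $\beta_a=\sum_j\log|(a-z_j)/(1-\bar z_ja)|^2$. For the zeros of $F$ the centred sum converges in $L^2$, and
\begin{equation}\label{recon}
\beta_a-\Ex\beta_a=\log\big((1-|a|^2)|F(a)|^2\big)-\Ex\log|F(0)|^2 .
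\end{equation}
This is a form of the reconstruction formula in \cite{PV}. For $a=0$ it follows from Jensen's formula, since $\Var\int_\T\log|F(\varrho x)|\to0$ as $\varrho\to1$. The general case follows by M\"obius invariance.

The series in Definition \ref{limit} converge almost surely. For the first one, $\sum_{\lambda\in\D}(1-|\lambda|)^2<\infty$. For the second one, the Kac--Rice formula gives
$$
\Ex\sum_{\lambda\in\D}|\mathbf Y'(\lambda)|^{-1}=C\int_\D(1-|z|^2)^{-3/4}<\infty,
$$
and the zeros just outside $\T$ are treated in the same way.

We also need Janson's hypercontractive inequality \cite{Jan}. If $f$ is entire on $\Comp^d$ and $g$ is a standard complex Gaussian vector, then
\begin{equation}\label{hyper}
\norm{f(g)}_2\le\norm{f(\sqrt{2/p}\,g)}_p,\qquad 0<p\le2 .
\end{equation}

For a Laurent series $t$ without constant term let $[t]_\rho=\sum|t_k|e^{\rho|k|}$. A sequence $t=t^{(n)}$ is \emph{tame} if $[t]_\rho\le n^{o(1)}$ for some $\rho=n^{-o(1)}$. A \emph{weight} is a function $x^je^t$ with $j$ bounded and $t$ tame. If $|\log|z||\ge n^{-o(1)}$, then $(z-x)^{\pm1}$ is a constant multiple of a weight. Estimates proved for all tame sequences are uniform over families with common bounds.

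\begin{lemma}\label{apriori}
Let $N\le3n$, let $m$ be smooth and zero-free on $\T$, let $\nu=mW$, and put
$$
\Lambda=\log\Big(n+\norm{H_N(\nu)^{-1}}+\sup_k\frac{|\nu(x^k)|}{1+|k|}\Big).
$$
\begin{enumerate}
\item[(i)] $\norm\Lambda_p\le C_p(\log n+\sup|\log|m||)$.
\item[(ii)] $\log|\tau_N(e^\eta\nu)/\tau_N(\nu)|\le C\rho^{-1}(\Lambda+[\eta]_\rho)^2$ for all $\eta$ without constant term and $1/n\le\rho\le1$.
\item[(iii)] For weights $m_1,m_2$ and $N_1,N_2=n+O(1)$, all moments of $\log|\tau_{N_1}(m_1W)/\tau_{N_2}(m_2W)|$ are at most $n^{o(1)}$.
\item[(iv)] For $\nu=W$ and $|z|\le1-1/n$, the $L^p$ norms of $\log|Q_N(z)|$ and $\log|R_N(z)|$ are at most $C_p\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Only the inverse needs an argument. The covariance of $(\nu(x^k))_k$ dominates $\min|m|^2I$. Hence, for $a,b\in\T$, we can write
$$
H_N=H'+\xi_1v(a)v(a)^\top+\xi_2v(b)v(b)^\top
$$
with independent summands, where the $\xi_i$ are Gaussian of variance $\omega^2=\min|m|^2/4N$. The determinant $\tau$ is affine in each $\xi_i$, and
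$$
\big(v(a)^\top H_N^{-1}v(b)\big)^2=\frac{\partial_2\tau}\tau\Big(\frac{\partial_1\tau}\tau-\frac{\partial_1\partial_2\tau}{\partial_2\tau}\Big).
$$
Each fraction is the logarithmic derivative of an affine function of some $\xi_i$. It therefore exceeds $u/\omega$ in modulus with probability at most $u^{-2}$. Let $a,b$ run over the $N$th roots of unity.

(ii) Split $\eta=\eta_++\eta_-$ into positive and negative powers. Let $A_\pm$ be the compression to $\cP_N$ of multiplication by $e^{\eta_\pm}$. Then $\det A_\pm=1$ and $\norm{A_+^{-1}}\norm{A_-^{-1}}\le e^{[\eta]_\rho}$. If $e^{\eta_\pm}$ are truncated at degree $j$, the matrix $E=H_N(e^\eta\nu)-A_+^\top H_NA_-$ has rank at most $2j$. So the $(2j+1)$st singular value of $(A_+^\top H_NA_-)^{-1}E$ is at most $\exp(C\Lambda+C[\eta]_\rho-\rho j/2)$. Now use $|\det(I+B)|\le\prod_i(1+s_i(B))$, where $s_i(B)$ are the singular values.

(iii) A change of $t$ is covered by (i) and (ii), used in both directions. For $j=0,1,2$ the ratio $\tau_{N-1}(x^j\nu)/\tau_N(\nu)$ is, up to sign, an entry of $H_N^{-1}$. Its reciprocal is a Schur complement, which is also bounded by (i).

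(iv) For $|z|\le2$ the definitions give
\begin{equation}\label{upper}
|Q_N(z)|\le e^{C\Lambda}\max(1,|z|)^N,\qquad |R_N(z)|\le\frac{e^{C\Lambda}\max(1,|z|)^{-N}}{(1-|z|)^2}.
\end{equation}
By \eqref{QR}, $Q_N[\nu](z)\,R_{N-1}[(z-x)\nu](z)=h_{N-1}[(z-x)\nu]$. Taking $\nu=W$ and $\nu=W/(z-x)$ gives the lower bounds.
\end{proof}

\section{Changing the colour of the noise}\label{sC}

For tame $t$ let $\psi_+=\sum_{k\ge1}\psi_kx^k$ be the positive frequency part of $\RE t$ on $\T$. Put
$$
\psi=\psi_+-\overline{\psi_+}\ \text{ on }\T,\qquad S(t)=\sum_{k\ge1}k|\psi_k|^2,\qquad \{\psi,m\}=\frac1{2\pi i}\oint_\T\psi\,\frac{dm}m .
$$

\begin{proposition}\label{colour}
Let $t$ be tame. There are a white noise $\widetilde W$, defined on the same space as $W$, and a constant $C_t$ with $\log|C_t|=-S(t)+O(n^{-c})$, such that for every weight $m$ and $N=n+O(1)$
$$
\tau_N(m\widetilde W)=C_t\,e^{\{\psi,m\}}\,\tau_N(me^tW)\,\Gamma .
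$$
Here $\Gamma=1+O(n^{-c})$ with probability $1-O(n^{-c})$, and $\Ex\log|\Gamma|\le Cn^{-c}$.
\end{proposition}

\begin{proof}
\emph{I: A change of variables.}
The noise $W_1=e^{t-2\psi_+}W$ is white, and $\gamma(x)=xe^{\psi(x)/n}$ is a diffeomorphism of $\T$. So $\widetilde W(f)=W_1(|\gamma'|^{1/2}f\circ\gamma)$ is white too. With $\Delta$ the Vandermonde determinant, Heine's formula gives
$$
N!\,\tau_N(m\widetilde W)=W_1^{\otimes N}\Big(\Delta(\gamma(x_1),\dots,\gamma(x_N))^2\prod_im(\gamma(x_i))|\gamma'(x_i)|^{1/2}\Big).
$$
On an annulus of width $n^{-o(1)}$,
$$
L(x,y):=\log\frac{\gamma(x)-\gamma(y)}{x-y}=\frac1n\,\frac{x\psi(x)-y\psi(y)}{x-y}+O(n^{-2+o(1)}).
$$
The mean over $y\in\T$ of the first term on the right is $\psi_+(x)/n$. Let $L_{kl}$ be the Fourier coefficients of $L$, and $\pi_k=\sum_ix_i^k$. Then
$$
\Delta(\gamma(x))^2=\Delta(x)^2\exp\Big(\sum_{k,l}L_{kl}\pi_k\pi_l-\sum_iL(x_i,x_i)\Big).
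$$
The functions $L(x,x)$, $\log|\gamma'|$ and $\log(m\circ\gamma/m)$ are $O(n^{-1+o(1)})$. Up to $O(n^{-2+o(1)})$, their means are $0$, $0$ and $\{\psi,m\}/n$. Since $\pi_0=N$, the integrand equals
$$
C_t\,e^{\{\psi,m\}}\,e^{\mathcal Q(\pi)}\,\Delta(x)^2\prod_i(me^{2\psi_+})(x_i),\qquad C_t=e^{n^2L_{00}} .
$$
Here $\mathcal Q$ has degree two in $(\pi_k)_{k\ne0}$. For some $\rho=n^{-o(1)}$, its coefficients are at most $n^{-1+o(1)}e^{-4\rho(|k|+|l|)}$, the index $0$ standing for an absent variable. Moreover,
$$
-n^2\RE L_{00}=n^2\sum_{k\ge1}\frac1k\Big|\int_\T\gamma^k\Big|^2=S(t)+O(n^{-1+o(1)}).
$$

\emph{II: Linearisation.}
Let $\sigma_k=n^{-2/5}e^{-2\rho|k|}$ and $\eta=\sum_{k\neq0}\sigma_kg_kx^k$, with new Gaussians $g_k$. The reproducing formula of the Fock space reads
$$
e^{\mathcal Q(\pi)}=\Ex_g\big[e^{\sum_i\eta(x_i)}e^{\mathcal Q(\bar g/\sigma)}\big].
$$
Put $\nu=me^tW$ and $f(\eta)=\tau_N(e^\eta\nu)/\tau_N(\nu)$. Then $\Gamma=\Ex_g[f(\eta)e^{\mathcal Q(\bar g/\sigma)}]$, while $\Ex_gf(\eta)=1$. The moduli of the coefficients of $\mathcal Q(\bar g/\sigma)$ sum to at most $n^{-1/5+o(1)}$. Hence
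$$
|\Gamma-1|\le n^{-1/5+o(1)}\norm{f(\eta)}_{L^2(g)} .
$$
By Lemma \ref{apriori}(ii), $\log^+|\Gamma|\le C\rho^{-1}\Lambda^2$. So both claims follow if $\norm{f(\eta)}_{L^2(g)}\le C$ with probability $1-O(n^{-c})$.

\emph{III: The $L^2$ bound.}
Apply \eqref{hyper} with $p=2n^{-1/5}$. The passage to infinitely many variables is justified by Lemma \ref{apriori}(ii). With $f_1=f(n^{1/10}\eta)$,
$$
\log\norm{f(\eta)}_{L^2(g)}\le\frac{\Ex_g|f_1|^p-1}p\le\Ex_g\log|f_1|+p\,\Ex_g\big[\log^2|f_1|\max(1,|f_1|^p)\big].
$$
By Lemma \ref{apriori}, with probability $1-O(n^{-c})$ we have $\Lambda\le n^{1/20}$ and $\Ex_g\log^4|f_1|\le n^{1/10}$. Then $\Ex_g|f_1|^{2p}\le C$, and the last term is $o(1)$.

The term $\Ex_g\log|f_1|$ is nonnegative by subharmonicity, so it suffices to bound its expectation. The function $\Phi(\eta)=\Ex\log|f(\eta)|$ depends only on $\RE\eta$ on $\T$. The map $s\mapsto\Phi(s\RE\eta)$ is subharmonic and depends only on $\RE s$, so it is convex. Therefore
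$$
\Ex_g\Phi(n^{1/10}\eta)\le n^{-3/10}\,\Ex_g\Phi(n^{2/5}\eta)\le n^{-3/10+o(1)} .\qedhere
$$
\end{proof}

\begin{corollary}\label{couple}
Let $t$ be tame and $|\log|z||\ge n^{-o(1)}$.
\begin{enumerate}
\item[(i)] Put $\Psi(z)=\psi_+(z)$ for $|z|<1$ and $\Psi(z)=\overline{\psi_+(1/\bar z)}$ for $|z|>1$. For $N=n+O(1)$, the ratios
$$
\frac{e^{\Psi(z)}Q_N[e^tW](z)}{Q_N[\widetilde W](z)},\qquad \frac{e^{-\Psi(z)}R_N[e^tW](z)}{R_N[\widetilde W](z)},\qquad\frac{h_N[e^tW]}{h_N[\widetilde W]}
$$
tend to $1$ in probability. The logarithms of their moduli are $O(n^{-c_p})$ in $L^p$.
\item[(ii)] For white noise and $|z|<1$, both $\Ex\log|Q(z)/Q(0)|$ and $\Ex\log|R(z)/R(0)|$ equal $-\frac14\log(1-|z|^2)+O(n^{-c})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from \eqref{QR}, Lemma \ref{apriori}(iii) and $\{\psi,z-x\}=\Psi(z)$.

For (ii) let $\Phi(t)=\Ex\log|\tau_n(e^tW)/\tau_n(W)|$. The choice $m=1$ gives $\Phi(t)\ge S(t)-Cn^{-c}$. Since $\RE\{\psi,e^{-t}\}=2S(t)$, the choice $m=e^{-t}$ gives $\Phi(-t)\le S(t)+Cn^{-c}$. Hence $\Phi(t)=S(t)+O(n^{-c})$. Take $t=\pm\log(1-z/x)$.
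\end{proof}

Part (i) will be used to pass between $e^tW$ and $\widetilde W$. It transfers smooth linear statistics of the zeros of $Q$ and $R$, since these are integrals of $\log|Q|$ and $\log|R|$. By subharmonicity it also transfers tightness and limits of the holomorphic functions involved.

\section{Polynomial ensembles of maximal density}\label{sE}

Let $\omega$ be bounded, holomorphic and zero-free in $\D$. The \emph{ensemble} with weight $\omega$ is the law on $\D^k$ with density proportional to $|\Delta(z)|^2\prod|\omega(z_j)|^2$. It is determinantal, and its kernel is the projection $P$ of $A^2$ onto $V=\omega\cP_k$. In this section
$$
Y(a)=\omega(a)\prod_j(a-z_j),\qquad \mathcal L(a)=\log\big((1-|a|^2)|Y(a)|^2\big).
$$
Let $d(\cdot,\cdot)$ be the hyperbolic distance, with $d(0,a)=\log\frac{1+|a|}{1-|a|}$, and let $B(a,\rho)$ be its balls. The \emph{deficiency} of a set $B$ is $\mathfrak d(B)=\int_B(K-P)(z,z)\ge0$. If $f$ has coefficients $f_j$ in the orthonormal basis of monomials, the Cauchy--Schwarz inequality gives
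\begin{equation}\label{defic}
\norm{(I-P)f}^2\le\mathfrak d(\varrho\D)\sum_j|f_j|^2\varrho^{-2j-2}.
\end{equation}

\begin{lemma}\label{mean}
If $\iota(a):=1-P(a,a)/K(a,a)\le1/2$, then the hyperbolic gradient of $\Ex\mathcal L$ at $a$ has length at most $C\iota(a)$.
\end{lemma}

\begin{proof}
An automorphism $\phi$ of $\D$ turns the ensemble into the one with weight $(\omega\circ\phi)(\phi')^{(k+1)/2}$. It turns $\mathcal L$ into $\mathcal L\circ\phi$, up to a term independent of $a$. So let $a=0$.

Put $Tf=(f-f(0))/z$. Since $\int_\D\bar f/z=0$ for $f\in A^2$, we have $\Ex\sum1/z_j=\tr PT$. Write $e=P1/(P1)(0)=\omega e_0$, with $e_0\in\cP_k$. The operator $T_0f=(f-f(0)e)/z$ maps $V$ into itself. In the basis $\omega z^j$ its trace is $-e_0'(0)/e_0(0)=\omega'(0)/\omega(0)-e'(0)$. As $Tf=T_0f+f(0)Te$, we get
$$
\Ex\frac{Y'(0)}{Y(0)}=\frac{\omega'(0)}{\omega(0)}-\tr PT=e'(0)-(PTe)(0)=\langle T(e-1),(I-P)1\rangle .
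$$
Finally, $\norm T=\sqrt2$, $\norm{(I-P)1}^2=\iota$ and $\norm{e-1}^2=\iota/(1-\iota)$.
\end{proof}

\begin{proposition}\label{ensemble}
\begin{enumerate}
\item[(i)] There is $C_0$ such that, if $d=d(a,b)$ and $\mathfrak d(B(b,d+1))\le e^{-C_0(d+1)}$, then $\norm{\mathcal L(a)-\mathcal L(b)}_p\le C_p\sqrt{d+1}$.
\item[(ii)] Consider a sequence of ensembles with $\mathfrak d(\varrho\D)\to0$ for every $\varrho<1$. Let $\chi_*(a)$ be the centred sum $\sum\log(1-\bar z_ja)$. Then
$$
\Big(Y/Y(0),\ \chi_*,\ \beta_0-\Ex\beta_0,\ \prod z_j/|z_j|\Big)
$$
converges in distribution to
$$
\big(Fe^\chi/F(0),\ \chi,\ \log|F(0)|^2-\Ex\log|F(0)|^2,\ F(0)/|F(0)|\big),
$$
where $F$ and $\chi$ are independent.
\end{enumerate}
\end{proposition}

\begin{proof}
For a linear statistic $X$ let $\Ex_s$ be the expectation tilted by $e^{sX}$, and let $M(s)=\log\Ex e^{sX}$.

(i) Assume $b=0$ and $a>0$. Put $\ell=-\log(1-a^2)\le d$ and $X=\sum\log|1-az_j|^2$. Then $\mathcal L(a)-\mathcal L(0)$ equals $X+\beta_a-\beta_0$ plus a constant.

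The tilted law is the ensemble with weight $(1-az)^s\omega$. Apply \eqref{defic} to $(1-az)^{-s}K(z,w)$, for $|s|\le1$ and $w\in[0,a]$. This shows that the tilted ensemble has $\iota(w)\le e^{(C-C_0)(d+1)}$. For large $C_0$, Lemma \ref{mean} gives
$$
\Ex_s[\mathcal L(a)-\mathcal L(0)]=2s\ell+O(1).
$$
By \eqref{dpp} and $P\le K$, in every ensemble $\beta_a-\Ex\beta_a$ has uniformly bounded exponential moments of order $\pm1/2$. Hence, with $D=|M'(s)-M'(0)|$,
$$
|(\Ex_s-\Ex_0)(\beta_a-\beta_0)|\le C\Big|\int_0^s\sqrt{M''}\Big|\le C\sqrt D .
$$
Thus $D\le4|s|\ell+C$. Taking $|s|\le(d+1)^{-1/2}$ shows that $(X-\Ex X)/\sqrt{d+1}$ has bounded exponential moments. This proves (i).

(ii) By \eqref{defic}, $P\to I$ strongly. Let $\phi=\sum_{j\ge1}\phi_jz^j$ be a polynomial and $X=2\RE\sum_i\phi(z_i)$. The tilted projections, onto $e^{s\phi}V$, also tend to $I$. So under every tilt the points converge to the zeros of $F$. Under every tilt we also have
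\begin{equation}\label{rank}
\Var\sum_iz_i^j=\norm{(I-P)z^jP}_{\rm HS}^2\le j,
\end{equation}
because this operator is a contraction of rank at most $j$.

Lemma \ref{mean} gives $(\Ex_s-\Ex_0)\sum(z_i-a)^{-1}\to s\phi'(a)$, uniformly for $|a|=1/2$. Multiply by $\phi^*(a)=\sum\bar\phi_ja^{-j}$ and integrate over that circle. We obtain
$$
(\Ex_s-\Ex_0)\sum_{|z_i|>1/2}2\RE\phi^*(z_i)\to2s\sum_j j|\phi_j|^2 .
$$
This statistic differs from $X$ by the statistic of a function that is $O(1-|z|)$. The part of the difference coming from $|z|<\varrho$ has the same limiting mean under all tilts. The rest has variance $O(1-\varrho)$ by \eqref{dpp}. By \eqref{rank}, tilting moves its mean by $O(\sqrt{1-\varrho})$.

Therefore $M'(s)-M'(0)\to2s\sum j|\phi_j|^2$, and $\chi_*\to\chi$. Tilting does not change the limiting point process, so $\chi$ is independent of it.

By \eqref{dpp} the centred $\beta_a$ converge, jointly with the points, to \eqref{recon}. Also $\Ex[\mathcal L(a)-\mathcal L(0)]\to0$. This identifies the limit of $|Y(a)/Y(0)|$. Tightness of $Y/Y(0)$ follows from (i) and subharmonicity.

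It remains to treat the phase. Let $u=(z/|z|)^le^{i(\RE\phi+\varphi)}$, with $l\ne0$ and $\varphi$ real, continuous and compactly supported. Then $\Ex\prod u(z_j)=\det(PuP|_V)$. The Toeplitz operator with symbol $u$ on $A^2$ is a Fredholm contraction of index $-l$. So it or its adjoint has a kernel. As $P\to I$, one singular value of $PuP|_V$ tends to zero, and so does the determinant. Hence the phase is asymptotically uniform and independent of the rest.
\end{proof}

\section{The zeros of $Y$ and the scale of the resolvent}\label{sZ}

\subsection{A random colour}
Put $\delta=\exp(-\log^{1/2}n)$, $r=e^{-\delta}$ and $\sigma=\delta^{-5}$. In this subsection
$$
\nu=e^tW,\qquad t=\sigma\sum_{k\ne0}e^{-\delta|k|/2}g_kx^k,
$$
with $t$ independent of $W$. We identify $\nu$ with the pair $(t,W)$. Call $t$ \emph{moderate} if $[t]_{\delta/4}\le\sigma\delta^{-2}$. Even half of this bound holds with probability $1-O(\delta)$. Moderate colours are uniformly tame.

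Let $\Omega=\{|\log|z||>\delta\}$. For $z\in\Omega$ put $m_z=x-z=xe^{\ell_z}$ if $|z|<1$, and $m_z=1-x/z=e^{\ell_z}$ if $|z|>1$. Multiplication by $m_z^\epsilon$ adds $\epsilon\ell_z$ to $t$ and preserves the law of $W$. By the Cameron--Martin theorem, the law of $m_z^\epsilon\nu$ has density $D_{\epsilon\ell_z}$ with respect to that of $\nu$, where
$$
D_s=e^{2\RE\langle t,s\rangle-\langle s,s\rangle},\qquad\langle t,s\rangle=\sigma^{-2}\sum e^{\delta|k|}t_k\bar s_k .
$$
If $t$ is moderate and $s$ is a sum of at most $\delta^{-2}$ terms $\pm\ell_z$, then
\begin{equation}\label{CM}
D_s=1+O(\delta).
\end{equation}

Let $\Sigma_N=\{\mu:\tau_N(\mu)=0\ne\tau_{N-1}(\mu)\}$. For $\mu\in\Sigma_N$ write $Q_\mu=Q_{N-1}[\mu]$, $R_\mu=R_{N-1}[\mu]$ and $Y_\mu=Q_\mu R_\mu$. Then $\mu(Q_\mu\cP_N)=0$. It follows that, up to a common constant factor in each pair,
\begin{equation}\label{move}
(Q_N,R_N)[\mu/m_z]=(m_zQ_\mu,R_\mu),\qquad (Q_{N-1},R_{N-1})[m_z\mu]=(Q_\mu,m_zR_\mu).
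\end{equation}
Thus a change of colour can move one zero and leave all the others in place. By \eqref{QR}, the equation $\tau_N(m_z^\epsilon\nu)=0$ describes the zeros of $Q_N$ for $\epsilon=1$, and those of $R_{N-1}$ for $\epsilon=-1$.

\begin{lemma}\label{palm}
There is a measure $\varsigma_N$ on $\Sigma_N$ such that, for $\epsilon=\pm1$ and measurable $f\ge0$,
$$
\Ex\sum_{z\in\Omega:\ \tau_N(m_z^\epsilon\nu)=0}f(z,m_z^\epsilon\nu)=\int\!\!\int_\Omega f(z,\mu)\,|Y_\mu(z)|^2D_{\epsilon\ell_z}(\mu)\,dA(z)\,\varsigma_N(d\mu).
$$
\end{lemma}

\begin{proof}
On $\Sigma_N$ the adjugate of $H_N$ has rank one. The derivative of $\tau_N$ in the colour direction $s$ is therefore $\tau_{N-1}(\mu)\,\mu(sQ_\mu^2)$. For $s=\partial_z\ell_z$ this is $\tau_{N-1}(\mu)Y_\mu(z)$. For $s=x$ it is $\tau_{N-1}(\mu)\,\mu(xQ_\mu^2)$.

Almost surely, both factors of the last product are nonzero at $\mu=m_z^\epsilon\nu$, for every zero $z$. For the first this follows from \eqref{QR} and \eqref{wron}. The second is the leading coefficient of $Y_\mu$ at infinity. By \eqref{move} it is a nonzero multiple of $h_N[\nu]$ or $h_{N-1}[\nu]$.

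Fix all variables except $t_1$. On the analytic curve $\{(t_1,z):\tau_N(m_z^\epsilon\nu)=0\}$ we have
$$
dA(t_1)=|Y_\mu(z)|^2\,|\mu(xQ_\mu^2)|^{-2}\,dA(z).
$$
Use this to exchange the integral over $t_1$ for an integral over $z$. Then, for fixed $z$, substitute $\mu=m_z^\epsilon\nu$. This produces the factor $D_{\epsilon\ell_z}$. What remains is the expectation, over the variables other than $t_1$, of a sum over the roots $t_1$ of $\tau_N(\mu)=0$. Each root is weighted by its Gaussian density times $|\mu(xQ_\mu^2)|^{-2}$. This defines $\varsigma_N$, which depends on neither $z$ nor $\epsilon$.
\end{proof}

In particular the zeros in $\Omega$ are almost surely simple. Let $z_1,\dots,z_k$ be the zeros of $Y$ in $r\D$, in random order. Let $\epsilon_j$ be their marks, and let $k_\pm$ count the marks of each sign. Let $\cF$ be generated by $k_\pm$ and the \emph{core} $\nu\prod m_{z_j}^{\epsilon_j}$. By \eqref{move},
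\begin{equation}\label{core}
Y(z)=\omega(z)\prod_j(z-z_j),\qquad z\notin\T,
\end{equation}
where $\omega$ and the marks of its zeros are $\cF$-measurable. Put $\delta_*=\exp(-\log^{2/5}n)$.

\begin{proposition}\label{cond}
On an $\cF$-measurable event of probability $1-O(\delta^c)$ the following hold.
\begin{enumerate}
\item[(i)] The conditional law of $(z_j,\epsilon_j)$ has density $1+O(\delta)$ with respect to the ensemble on $r\D$ with weight $\omega$, in which $k_+$ uniformly chosen points get the mark $1$.
\item[(ii)] In this ensemble the disc $(1-\delta_*)\D$ has deficiency at most $\delta^{1/4}$.
\item[(iii)] $|k_+-k_-|\le C\delta_*^{1/3}k$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) By Lemma \ref{palm} and \eqref{move}, the conditional density of $z_j$, given the core, the marks and the other points, is proportional to
$$
|\Delta(z)|^2\prod_i|\omega(z_i)|^2\cdot D_{\sum\epsilon_i\ell_{z_i}}(\text{core}).
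$$
This function is positive almost everywhere, so the Gibbs sampler with these conditional laws has only one invariant law. Hence the function is proportional to the joint density given the core and the marks.

Jensen's formula between the radii $e^{-\delta}$ and $e^{-\delta/2}$, together with Corollary \ref{couple}, gives $\Ex[k\mid t]\le C/\delta$ for moderate $t$. So, with probability $1-O(\delta)$, we have $k\le\delta^{-2}$ and the colour of the core is moderate. On this event \eqref{CM} applies.

(ii) Let $\varphi$ be a smooth cutoff between the radii $1-\delta_*$ and $1-\delta_*/2$. Condition on a moderate $t$. By Corollary \ref{couple} and Lemma \ref{apriori}(iv), the sum $\sum\varphi(z_j)$ has mean $\int\varphi K(z,z)+O(n^{-c})$ and $L^2$ norm $\delta^{-o(1)}$. Replacing $K$ by the Bergman kernel of $r\D$ changes the integral by at most $\delta^{1-o(1)}$. On the event in (i), the expected deficiency is therefore at most $\delta^{1/2-o(1)}$. Markov's inequality gives (ii). In particular $k\ge c/\delta_*$.

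(iii) Let $u=\delta_*^{1/3}$. Let $p_j(N)$ be the probability that $k_++j<(\frac12-u)k$, with the counts taken for size $N$. In Lemma \ref{palm} let $f$ be $(k(\mu)+1)^{-1}$ times the indicator of
$$
|z|<r,\qquad \mu\text{ has moderate colour},\qquad k_+(\mu)+j<(\tfrac12-u)(k(\mu)+1).
$$
By \eqref{CM}, the results for $\epsilon=1$ and $\epsilon=-1$ differ by $O(\delta)$. This gives
$$
(\tfrac12+u)\,p_j(N-1)\le(\tfrac12-u)\,p_{j-1}(N)+O(\delta).
$$
Iterating, $p_j(n)\le e^{-2uj}+O(\delta/u)$. Take $j=\lceil u^{-2}\rceil$, so that $j/k\le Cu$. The same argument, with $N$ decreasing, applies to $k_-$.
\end{proof}

We return to white noise and keep the notation $\mathcal L(a)=\log((1-|a|^2)|Y(a)|^2)$. Put $\delta_1=\exp(-\log^{1/3}n)$.

\begin{corollary}\label{local}
Let $|a|\le1-\delta_1^2$ and $1\le\rho\le\log^{1/4}n$.
\begin{enumerate}
\item[(i)] $\norm{\mathcal L(b)-\mathcal L(a)}_p\le C_p\sqrt\rho$ for $b\in B(a,\rho)$.
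\item[(ii)] With probability $1-O(e^{-\rho})$, both $Q$ and $R$ have zeros in $B(a,\rho)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Work on the event of Proposition \ref{cond}. There (i) is Proposition \ref{ensemble}(i). The number of points in $B(a,\rho-\frac12)$ has mean of order $e^\rho$ and variance at most its mean, and the marks are balanced. This gives (ii). Corollary \ref{couple}(i) transfers both statements to white noise. Lemma \ref{apriori}(iv) controls the moments on the exceptional event.
\end{proof}

\subsection{The scale}
The zeros determine $\zeta$ only up to a zero-free factor. We now show that the modulus of this factor is asymptotically deterministic. Let
$$
\kappa_n=\exp\Ex\log|\zeta(0)|=\exp\Ex\log|h_n| .
$$

\begin{proposition}\label{scale}
The limit $\kappa=\lim\kappa_n/\sqrt n$ exists in $(0,\infty)$. Moreover, uniformly over functions with $|\varphi|\le1$,
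$$
\int_\T\varphi(x)\log\big|\zeta((1-\delta_1)x)/\kappa_n\big|\to0\quad\text{in }L^2 .
$$
\end{proposition}

\begin{proof}
\emph{I: Two noises that agree on an arc.}
Let $n\le N\le2n$, $\alpha=n/N$ and $\vartheta=\exp(-\log^{1/4}n)$. Define a white noise $\check W$ by $\check W(f)=\sqrt\alpha\,W(f(x^\alpha))$ for $f$ supported in $|\arg x|\le\alpha\vartheta$. On the rest of $\T$ let it be independent of $W$. A check will denote objects built from $\check W$ with size $N$. Near $z=1$ put
$$
Z(z)=\frac{z\zeta(z)}{\sqrt n},\qquad\check Z(z)=\frac{z^\alpha\check\zeta(z^\alpha)}{\sqrt N},\qquad \mathcal W(z)=Q(z)\check Q(z^\alpha)\big(Z(z)-\check Z(z)\big).
$$
The function $\zeta(z)-W(1/(z-x))$ is a polynomial divided by $Q$. The kernel $\frac z{z-x}-\frac{\alpha z^\alpha}{z^\alpha-x^\alpha}$ is holomorphic near the diagonal. Hence $\mathcal W$ is holomorphic \emph{across} $\T$, in the disc $|z-1|<\vartheta/2$. By \eqref{upper} and subharmonicity, $\log|\mathcal W|\le\log^2n$ for $|z-1|\le\vartheta/3$, outside an event of negligible probability.

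Let $w=(1-\delta_1)e^{i\theta}$, with $\theta$ uniform in $[-\vartheta/10,\vartheta/10]$. We claim that
\begin{equation}\label{locality}
\norm{\log|Z(w)/\check Z(w)|}_2\ \text{ is negligible.}
\end{equation}
Put $E=Z/(Z-\check Z)$, so that $\check Z/Z=1-1/E$ and
$$
\Xi:=E(E-1)=\frac{z^{1+\alpha}\,Y(z)\check Y(z^\alpha)}{\sqrt{nN}\,\mathcal W(z)^2}.
$$
Let $\ell=\log^{1/5}n$. By Lemma \ref{apriori}(iv), it suffices to show that $|\Xi(w)|\ge e^{\ell/2}$ outside an event of negligible probability.

\emph{II: The lower bound for $\Xi$.}
If $\log|\mathcal W|\le-\log^2n$ throughout $|z-1|\le\vartheta/8$, the bound follows from Lemma \ref{apriori}(iv). Otherwise Jensen's formula shows that $\mathcal W$ has $O(\log^2n)$ zeros in $|z-1|\le\vartheta/4$. By the Borel--Carath\'eodory inequality, in $|z-1|\le\vartheta/8$ we then have
$$
|\mathcal W'/\mathcal W|\le C\log^2n\,\big(\vartheta^{-1}+\operatorname{dist}(z,\text{zeros})^{-1}\big).
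$$
For all but a negligible fraction of $\theta$, no zero lies within $\delta_1^{1/2}$ of $e^{i\theta}$. For such $\theta$, the function $\mathcal W$ is constant up to a factor $1+o(1)$ within distance $\delta_1^{3/4}$ of $e^{i\theta}$.

Fix $A$. Let $a=(1-e^\ell\delta_1)e^{i\theta}$ and $B=B(a,A\log\log n)$. Near these points $z\mapsto z^\alpha$ preserves hyperbolic lengths up to a factor $1+o(1)$. By Corollary \ref{local}(ii), with probability $1-O(\log^{-A/2}n)$ both $\check Q(z^\alpha)$ and $\check R(z^\alpha)$ vanish somewhere in $B$. The function $E$ is holomorphic in $B$ and takes the values $0$ and $1$ at these zeros. So $\RE E=1/2$ at some point of $B$, and $|\Xi|\ge1/4$ there.

Next, outside an event of negligible probability,
$$
\sup_B\log|Y|\le\log|Y(a)|+\ell/20,\qquad \log|Y(w)|\ge\log|Y(a)|+\ell/2-\ell/20 .
$$
Both follow from Corollary \ref{local}(i) with large $p$. For the first, cover $B$ by $O(\log^An)$ unit balls and use subharmonicity in each. The same bounds hold for $\check Y$. Hence $|\Xi(w)|\ge e^{\ell/2}$. As $A$ is arbitrary, \eqref{locality} follows.

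\emph{III: Conclusion.}
By Corollary \ref{couple}(ii), $\Ex\log|\zeta(w)|=\log\kappa_n+O(n^{-c})$. Taking means in \eqref{locality} gives
$$
\big|\log(\kappa_N/\sqrt N)-\log(\kappa_n/\sqrt n)\big|\le C\log^{-2}n,\qquad n\le N\le2n .
$$
These errors are summable over dyadic $n$, so $\kappa$ exists.

Finally, split $\T$ into equal arcs of length between $\vartheta/10$ and $\vartheta/5$. On each arc apply \eqref{locality} with $N=n$, using independent outside noise for different arcs. Up to a negligible error, the integral in the statement becomes a sum of $O(1/\vartheta)$ terms of $L^2$ norm $O(\vartheta\log n)$. Each term is independent of all but boundedly many others. The sum has mean $O(n^{-c})$ and variance $O(\vartheta\log^2n)$.
\end{proof}

\section{Main results}\label{sM}

We say that random meromorphic functions converge in distribution if they can be realised on one probability space so that, in probability, the poles converge and the functions converge locally uniformly off the limiting poles.

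\subsection{The spectrum}

\begin{theorem}\label{thspec}
For complex Gaussian white noise, jointly in distribution, $Y/Y(0)\to\mathbf Y/\mathbf Y(0)$ on $\Comp\setminus\T$, together with the marks of the zeros, and $\zeta/\kappa_n\to\mathbf Z$ on $\D$. In particular, the eigenvalues of $zU_0-U_1$ converge, as a point process on $\Comp\setminus\T$, to $\{\lambda:\epsilon_\lambda=1\}$.
\end{theorem}

\begin{proof}
We use the random colour and transfer the conclusions by Corollary \ref{couple}(i).

\emph{I: The two sides of the circle.}
On $\D$ put $y=Y/Y(0)$ and $y^\#=Y^\#/Y^\#(0)$, and let $\Theta=Y(0)/h_n$. By Propositions \ref{cond} and \ref{ensemble}(ii), $y\to F_+e^\chi/F_+(0)$, and the marks in $\D$ become independent and fair. By reflection, $y^\#$ has the same limit law. Pass to a subsequence along which everything converges jointly, with $|\Theta|$ valued in $[0,\infty]$.

By \eqref{core}, the quantities $y^\#e^{-\chi_*}$ and $\Theta/\prod z_j$ and the marks outside $\T$ are $\cF$-measurable. Limits of $\cF$-measurable quantities are independent of $F_+$, $\chi$ and the inner marks. So $\lim y^\#=Je^\chi$, with $J$ independent of these.

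The characteristic functions of $\RE\chi$ do not vanish. Dividing them out shows that $\log|J|$ has the finite-dimensional laws of $\log|F/F(0)|$. Thus $J=F_-/F_-(0)$, where $|F_-(0)|$ is defined from the zeros by \eqref{recon}. By reflection, the outer marks are also fair and independent of the rest. The phase of $\Theta$ is uniform and independent of the rest, because that of $\prod z_j$ is.

Define $\Upsilon\in[0,\infty]$ by $\lim|\Theta|=\Upsilon\,|F_+(0)/F_-(0)|$. The same argument shows that $F_+$ is independent of $(F_-,\Upsilon)$. By reflection, $(F_-,1/\Upsilon)$ has the law of $(F_+,\Upsilon)$. So $F_+$, $F_-$ and $\Upsilon$ are independent.

\emph{II: $\Upsilon=1$.}
Let $\varphi\ge0$ be smooth, with compact support in $\D\setminus\{0\}$. Apply Lemma \ref{palm}, for both marks and for $\mu$ of moderate colour, to the two functions
$$
\varphi(z)\,|z|^{-4}\,|Y_\mu(1/\bar z)/Y_\mu(z)|^2\qquad\text{and}\qquad\varphi(1/\bar z).
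$$
By \eqref{CM}, the two results agree up to a factor $1+O(\delta)$. The second tends to $\int\varphi K(z,z)$. By \eqref{move}, at a zero $z$ of $Y$ the first function equals $\varphi(z)|Y^\#(z)|^2(1-|z|^2)^{-2}|Y'(z)|^{-2}$. Fatou's lemma gives
$$
\Ex\Upsilon^{-2}\cdot\Ex\sum_{F_+(z)=0}\frac{\varphi(z)|F_-(z)|^2}{(1-|z|^2)^2|F_+'(z)|^2}\le\int\varphi K(z,z).
$$
By the Kac--Rice formula, the second factor on the left equals the right-hand side. So $\Ex\Upsilon^{-2}\le1$, and by reflection $\Ex\Upsilon^2\le1$. Hence $\Upsilon=1$, which identifies the limit of $Y/Y(0)$.

\emph{III: The function $\zeta$.}
Let $\mathfrak g\ge0$ be the Green function of $(1-\delta_1)\D$, extended by zero. The Poisson--Jensen formula and Proposition \ref{scale} give
$$
\log|\zeta(a)/\kappa_n|=\sum_j\epsilon_j\,\mathfrak g(a,z_j)+o(1).
$$
Here $\zeta$ belongs to the white noise $\widetilde W$, and the $z_j$ to the coloured noise.

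Let $\bar\epsilon=(k_+-k_-)/k$. On the event of Proposition \ref{cond}, the term $|\bar\epsilon|\sum\mathfrak g(a,z_j)$ has mean $O(\delta_*^{1/3}\log n)$. The marks are sampled without replacement, so
$$
\Ex\Big|\sum_{|z_j|>\varrho}(\epsilon_j-\bar\epsilon)\mathfrak g(a,z_j)\Big|^2\le C\int_{|z|>\varrho}\mathfrak g(a,z)^2K(z,z).
$$
The right-hand side is bounded and tends to zero as $\varrho\to1$, locally uniformly in $a$. Thus $\log|\zeta/\kappa_n|\to\log|\mathbf Z|$ in distribution in $L^1_{\rm loc}(\D)$, jointly with $Y/Y(0)$. By subharmonicity the holomorphic functions $\kappa_ny/\zeta$ are tight. Finally, $W\mapsto e^{i\theta}W$ multiplies $\zeta$ by $e^{i\theta}$, and fixes $Y/Y(0)$ and the marks. So the phase of $\zeta$ is uniform and independent.
\end{proof}

\begin{remark}\label{conseq}
Since $Q^2=Y/\zeta$, the theorem gives $\kappa_nQ(a)Q(b)/Y(0)\to\mathbf q(a)\mathbf q(b)/\mathbf Y(0)$. By reflection, $h_n/\kappa_n$ is tight in $\Comp\setminus\{0\}$. So is $Q(0)$, because $Q(0)^2=\Theta h_n/\zeta(0)$. Thus $Q$ and $Q^*$ are tight on $\D$, with nonzero limits.

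The law of $\mathbf Z(a)$ does not depend on $a$, and $\Var\RE\chi(a)=\ell/2$, where $\ell=-\log(1-|a|^2)$. Hence any limit $Q^*_\infty$ of $Q^*$ satisfies, in probability as $|a|\to1$,
\begin{equation}\label{growth}
\log|Q^*_\infty(a)|=\ell/4+O(\sqrt\ell).
\end{equation}
\end{remark}

\subsection{The resolvent}

\begin{theorem}\label{thres}
Let $s_k$ be independent standard complex Gaussians, and let $\kappa$ be the constant of Proposition \ref{scale}. Then, jointly with the convergence in Theorem \ref{thspec},
$$
\kappa\sqrt n\;v(a)^\top(zU_0-U_1)^{-1}v(b)\longrightarrow\mathbf G(z;a,b)
$$
in distribution, as meromorphic functions of $z\in\Comp\setminus\T$ and $a,b\in\D$. In particular, for fixed $i,j$ the entries $\kappa\sqrt n\,[(zU_0-U_1)^{-1}]_{ij}$ converge jointly to the coefficients of $a^ib^j$ in $\mathbf G$.
\end{theorem}

\begin{proof}
\emph{I: Reduction.}
Fix $\varrho<1$. By Theorem \ref{thspec} and Remark \ref{conseq}, the terms of \eqref{spectral} with $|\lambda|\notin[\varrho,1/\varrho]$, multiplied by $\kappa_n$, converge to the corresponding terms of $\mathbf G$. We must show that the remaining $n-O(1)$ eigenvalues contribute nothing as $\varrho\to1$.

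Let $f_n=Q_{n-1}/Q_n$. By \eqref{wron}, its residues are $-h_{n-1}/Y'(\lambda)$. By Cauchy's formula, the contribution in question is bounded on compact sets by a tight variable, independent of $\varrho$, times
$$
T_\varrho(f_n),\qquad\text{where}\quad T_\varrho(f)=\int_\T|f(\varrho x)-f(x/\varrho)|+(1-\varrho)\int_\T|f(\varrho x)| .
$$
By Remark \ref{conseq}, the sequence $f_n$ is tight. Its limits almost surely have no poles on a given circle. So it suffices to prove that every subsequential limit $f$ satisfies $T_\varrho(f)\to0$ in probability as $\varrho\to1$.

\emph{II: The boundary values agree.}
For $w\in\D$, let a superscript $w$ refer to the noise $(x-w)W$. Put $u_n=Q_{n+1}/Q_n$. Orthogonality gives
\begin{equation}\label{chris}
\frac{Q_n^w(z)}{Q_n(z)}=\frac{u_n(z)-u_n(w)}{z-w},\qquad f_n^w(z)=\frac{h^w_{n-1}}{h_n}\Big(\frac{z-w}{u_n(z)-u_n(w)}-1\Big).
\end{equation}
The second identity is a restatement of $Q_n=Q_n^w+(h_n/h_{n-1}^w)Q_{n-1}^w$.

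The noise $xW$ is white. So the case $w=0$ shows that, along a further subsequence, $u_n-u_n(0)$ converges to a meromorphic function $u$ on $\Comp\setminus\T$ that is nonconstant in $\D$.

Apply Corollary \ref{couple}(i) to $(x-w)W=e^t\,xW$, with $t=\log(1-w/x)$. For each fixed $w$ it gives three facts. First, $f_n^w\to f$ in distribution. Second, $h_{n-1}^w/h_n$ is tight, with limiting tail bounds independent of $w$. Third, outside $\T$ the polynomial $Q_n^w$ is asymptotic to $(1-w/z)^{-1/2}Q_n[\widetilde W]$.

Put $z=1/\bar w$ in the first identity of \eqref{chris}, and use \eqref{growth} for both $W$ and $\widetilde W$. We obtain
\begin{equation}\label{glue}
|u(1/\bar w)-u(w)|=(1-|w|^2)^{1/2+o(1)}\to0\quad\text{in probability as }|w|\to1 .
\end{equation}

\emph{III: Averaging over the level.}
Let $B$ be a bounded disc. The integral $\int_B|p-\xi|^{-1}dA(\xi)$ is bounded in $p\in\Comp$. Moreover,
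$$
\int_B\Big|\frac1{p-\xi}-\frac1{p'-\xi}\Big|\,dA(\xi)\to0\quad\text{uniformly as }|p-p'|\to0 .
$$
By \eqref{glue} and bounded convergence, $T_\varrho(1/(u-\xi))\to0$ in measure with respect to $\Prob\otimes dA(\xi)$, for $\xi$ in any bounded set.

Let $w$ be uniform in $\frac12\D$. Given $u$, the variable $u(w)$ has a density, because $u$ is nonconstant. Hence
$$
T_\varrho\Big(\frac{z-w}{u(z)-u(w)}-1\Big)\to0\quad\text{in probability.}
$$
By \eqref{chris} and the first two facts of Step II, for every fixed $w$ and all $\varepsilon,M>0$,
$$
\Prob\big(T_\varrho(f)>\varepsilon\big)\le\Prob\Big(T_\varrho\Big(\frac{z-w}{u(z)-u(w)}-1\Big)\ge\frac\varepsilon M\Big)+o_M(1).
$$
The last term tends to zero as $M\to\infty$, uniformly in $w$ and $\varrho$. Average over $w$, let $\varrho\to1$, and then let $M\to\infty$.
\end{proof}

\section{Damped oscillations as low-rank perturbations}\label{sS}

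We can now carry out the scheme of \cite{PW}, with a random limit law in place of a deterministic one.

\begin{theorem}\label{signal}
Let $w_1,\dots,w_d\in\D$ be fixed and distinct. Consider the pencil of the data $s_k+\sum_lc_lw_l^k$, where $s_k$ is complex Gaussian white noise and the $c_l=c_l(n)$ are deterministic.
\begin{enumerate}
\item[(i)] If $c_l/(\kappa\sqrt n)\to\alpha_l\in\Comp$, then the eigenvalues in $\D$ converge in distribution to the zeros of
$$
\mathbf q(z)\det\big[\delta_{lj}+\alpha_l(z-w_l)\mathbf G(z;w_l,w_j)\big]_{l,j=1}^d .
$$
Almost surely no $w_l$ is a zero. If all $c_l=o(\sqrt n)$, the limit is the same as for pure noise.
\item[(ii)] If $d=1$ and $|c_1|/\sqrt n\to\infty$, then the eigenvalue $\lambda_n$ nearest to $w_1$ satisfies
$$
\frac{c_1(\lambda_n-w_1)}{\kappa\sqrt n\,(1-|w_1|^2)^2}\to\xi
$$
in distribution, where $\xi$ has Lebesgue density $\pi^{-1}(1+|\xi|^2)^{-2}$.
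\end{enumerate}
\end{theorem}

\begin{proof}
The signal adds $\sum c_l(z-w_l)v(w_l)v(w_l)^\top$ to the pencil. The new determinant is therefore a constant multiple of
$$
Q(z)\det[\delta_{lj}+c_l(z-w_l)G_n(z;w_l,w_j)] .
$$

(i) After normalisation these holomorphic functions converge, by Theorem \ref{thres} and the maximum principle. For fixed $z$, the limiting determinant is a polynomial in the independent uniform phase of $1/\mathbf Z$, with constant term $1$. So it is almost surely nonzero. Hurwitz's theorem gives the claim.

(ii) Write $w=w_1$. The cofactor formula and \eqref{QR} give
$$
\frac1{G_n(w;w,w)}=\frac{\tau_n((w-x)W)}{\tau_{n-1}((w-x)^3W)}=\frac{R_{n-1}}{Q_{n-1}}\big[(w-x)^2W\big](w).
$$
Apply Corollary \ref{couple}(i) with $t=2\log(1-w/x)$, so that $\Psi(w)=\log(1-|w|^2)$. By Theorem \ref{thspec}, $1/\mathbf G(w;w,w)$ has the law of $(1-|w|^2)^2\mathbf Z(w)$.

Near $w$ the eigenvalue equation is $c_1(z-w)G_n(z;w,w)=-1$. By Hurwitz's theorem, the quantity in (ii) therefore converges in law to $\mathbf Z(w)$, which has the law of $\mathbf Z(0)$.

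The description of the moduli of the zeros of $F$ shows that $\log|\mathbf Z(0)|^2$ has the law of $\sum_j\epsilon_jE_j/j$, with independent standard exponential variables $E_j$. Its characteristic function is
$$
\prod_{j\ge1}(1+s^2/j^2)^{-1}=\frac{\pi s}{\sinh\pi s}.
$$
This is the logistic law, so $\Prob(|\mathbf Z(0)|>u)=(1+u^2)^{-1}$. The phase of $\mathbf Z(0)$ is uniform and independent, which gives the stated density.
\end{proof}

\end{document}
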